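# “Tri Only Once”: Counting and Detecting Triangles with Oblivious Algorithms

Claude

*Autonomous unpublished manuscript*

> *The whole is something beside the parts.*
> (Aristotle, *Metaphysics*)

**Abstract.** Each of $n$ fully connected nodes knows its neighbors in a graph $G$, and each link carries $O(\log n)$ bits per round. An exchange of messages is *oblivious* if its pattern does not depend on $G$ and every message is computed from its sender's input alone. Dolev, Lenzen and Peled detect triangles in $O(n^{1/3}/\log n)$ rounds using one such exchange and a final broadcast. Can an algorithm of this form be faster? The answer depends on how the broadcast is evaluated.

If the broadcast values are added, triangles can be counted deterministically in $O(n^{0.331})$ rounds. The exchange even leaves the nodes with additive shares of the entire list of triangles, although producing the list itself takes $\Omega(n^{1/3}/\log n)$ rounds.

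If the output is the OR of the nodes' verdicts, $\Omega(n^{1/3}/\log n)$ rounds are necessary. This holds for arbitrarily encoded messages and shared randomness, provided that false alarms have probability at most $10^{-5}/n$. Under the promise that $G$ has either no triangle or at least $t\le\sqrt n$ triangles, the bound becomes $\Omega(n^{1/3}/(t^{2/3}\log n))$.

## 1 Introduction

In the congested clique every node can talk to every other node, so the only obstacle to fast computation is bandwidth. Triangles have been a test case for this model since Dolev, Lenzen and Peled [10] introduced *TriPartition*. That algorithm cuts the vertex set into $n^{1/3}$ parts and lets each node inspect one triple of parts. Its communication is *oblivious* in a strong sense: the pattern is fixed beforehand, and each message is a function of its sender's input. Only in the last round does a node act on what it has heard, by raising an alarm if it has seen a triangle.

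Much has been learned since (see [6] for a survey). For *listing* all triangles, the $O(n^{1/3}/\log n)$ rounds of TriPartition are optimal [14, 19]. Counting is easier. Censor-Hillel et al. [8] count triangles in $n^{1-2/\omega+o(1)}$ rounds, where $\omega$ is the matrix multiplication exponent, for which the bound $9/4$ was recently announced [17]. Detection is faster still when triangles are plentiful [7]. It is noted in [8] that their algorithm refutes a conjectured $\tilde\Omega(n^{1/3})$ bound for oblivious detection. However, it meets only the first of the two conditions above. Its pattern is fixed, but it has several phases, and the messages of each phase are computed from those of the previous one.

Lower bounds for detection are scarce, since superconstant bounds for unrestricted algorithms would imply new circuit lower bounds [11]. The known ones confine communication to the edges of $G$ [1, 3, 13] or to broadcasts [11]. Single-round bounds are also known for minimum spanning trees [22] and for enumerating the answers to a join query [4].

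We ask whether TriPartition is optimal among algorithms that meet both conditions. There is reason to expect so. A node holds one row of the adjacency matrix, whereas fast matrix multiplication adds up entries from many rows and columns. We show that the expectation is right if the last round computes an OR, and wrong by a polynomial factor if it computes a sum.

**Detailed Contributions.** In Section 3 we give *TriShare*, a deterministic oblivious exchange that takes $O(n^{0.331})$ rounds. Afterwards each node holds an integer vector indexed by triples of vertices, and these vectors add up to the indicator vector of the triangles. One broadcast then yields the number of triangles. It can equally yield their total weight, for any commonly known, polynomially bounded integer weights on the triples. The matrix product method of [8] does not handle such weights, and we know of no published bound below $O(n^{1/3}/\log n)$ for this task, even without obliviousness. The construction adapts Pan's trilinear aggregation [18] and the degeneration technique of Bini et al. [5] to linear forms that lie within one row. Its constants are very large.

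In Section 4 we consider oblivious algorithms whose output is an OR and whose false alarms have probability at most $10^{-5}/n$. We show that they need $\Omega(n^{1/3}/(t^{2/3}\log n))$ rounds to tell triangle-free graphs from graphs with at least $t\le\sqrt n$ triangles. Within this class TriPartition is thus optimal up to a constant factor. So is the communication load of the sampling step of *TriSample*, the randomized algorithm of [10].

The closest earlier argument that we know is due to Kallaugher, Kapralov and Price [15], who prove an $\Omega(|E|/t^{2/3})$ bound for linear sketches by means of three players holding disjoint edge sets. Like them, we obtain an exponent $3/2$ from a Hölder-type inequality. Our additional difficulty is that every edge is known to two senders. Their messages can cancel one another, as they do in graph sketching [2].

## 2 Model and Problem

The nodes are $V=[n]=\{1,\dots,n\}$. In a round, every node may send a separate message of $O(\log n)$ bits to every other node. The input of node $u$ is its set $\mathcal N_u$ of neighbors in $G=(V,E)$. Entropies are measured in bits.

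**Definition 2.1.** In an *oblivious exchange*, each node $u$ sends each node $v$ a string of $\ell_{uv}$ bits. The string is a function of $\mathcal N_u$, and its length does not depend on $G$. In a randomized exchange, the lengths and functions may depend on shared coins. The *load* is the largest number of bits that any node may have to send or receive.

The strings may be relayed, but they are delivered unchanged. An exchange of load $L$ therefore takes $\Omega(L/(n\log n))$ rounds, and this can be attained.

**Lemma 2.2** ([10, Corollary 3.4]). *An oblivious exchange of load $L$ can be carried out in $O(\lceil L/(n\log n)\rceil)$ rounds.*

**Definition 2.3.** An *oblivious algorithm* consists of one oblivious exchange and one further round, in which every node broadcasts $O(\log n)$ bits. It is an *alarm algorithm* if every node broadcasts one bit and the output is the OR of these bits. A node that broadcasts $1$ *raises an alarm*.

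We wish to count the triangles of $G$, or to decide whether there are any, by an oblivious algorithm.

## 3 Counting Triangles Deterministically

In this section $A$ is any $n\times n$ matrix of zeros and ones whose row $x$ is known to node $x$. The adjacency matrix of $G$ is the main example.

### 3.1 An overview of the TriShare algorithm

Cut $A$ into blocks $A_{ij}$. A node that receives $s$ blocks can inspect at most $s^{3/2}$ ordered triples of block indices. Suppose that it instead receives, for distinct $i,j,l$, the three sums
$$A_{ij}+A_{il},\qquad A_{jl}+A_{ji},\qquad A_{li}+A_{lj}.$$
Each row of each sum can be computed by a single sender. We will use these three sums for all six orderings of $\{i,j,l\}$. The gain comes from the inequality $6>3^{3/2}$.

The product of the sums contains the desired term $A_{ij}A_{jl}A_{li}$ and seven others. In six of them, one index appears in all three factors. Such terms are cheap to cancel, because a node that collects the blocks involving one index can deal with a great many of them. The last term, $A_{il}A_{ji}A_{lj}$, is not cheap. We separate it from the desired term by powers of an indeterminate $\lambda$. Taking a tensor power then turns a constant gain into a polynomial one.

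### 3.2 Schemes

Let $\Gamma$ be a finite set. A *form* is a $\Gamma\times\Gamma$ matrix over $\mathbb Z[\lambda,\lambda^{-1}]$ with exactly one nonzero row. The index of that row is the form's *owner*. We write $e[a,b]$ for the form with a $1$ in position $(a,b)$ and zeros elsewhere.

**Definition 3.1.** A *scheme* over $\Gamma$ is a set of *workers* $w$, each with a list $F_w$ of forms, with the following property. For all $a,b,c\in\Gamma$ there are coefficients $\gamma^{abc}_{wfgh}\in\mathbb Z[\lambda,\lambda^{-1}]$ such that
$$\sum_w\ \sum_{f,g,h\in F_w}\gamma^{abc}_{wfgh}\; f\otimes g\otimes h\;=\;e[a,b]\otimes e[b,c]\otimes e[c,a]+\lambda\,\mathcal E,\tag{1}$$
where the tensor $\mathcal E$ has entries in $\mathbb Z[\lambda]$. The *volume* of the scheme is $\sum_w|F_w|^{3/2}$.

A single worker holding all the forms $e[a,b]$ is a scheme of volume $|\Gamma|^3$. The next lemma does better.

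**Lemma 3.2.** *Let $k=20000$, $W=k^3/6$ and $\theta=0.887$. There is a scheme over $\Gamma=[k]\times[k]$ with at most $W$ workers, at most $2k^3$ forms per worker, and volume at most $\theta|\Gamma|^3$.*

*Proof.* For $(i,s)\in\Gamma$, call $i$ the *label* and $s$ the *level*. There are two kinds of workers.

For each label $i$ there is a *star worker*. It holds the $(2k-1)k^2$ forms $e[a,b]$ in which $a$ or $b$ has label $i$.

For each set of three labels there is a *main worker*. Fix a cyclic order on its labels, and write $i^+$ and $i^-$ for the successor and predecessor of $i$. For each of its labels $i$, each $s\in[k]$ and each $s'\in\{0,\dots,k\}$, it holds the form
$$f_{i,s,s'}=\lambda^{2s-2s'-1}\,e\big[(i,s),(i^+,s')\big]+e\big[(i,s),(i^-,s'+1)\big].$$
A summand that mentions a level outside $[k]$ is omitted. These are $3k(k+1)$ forms.

We verify (1). If two of $a,b,c$ have the same label, the star worker of that label holds $e[a,b]$, $e[b,c]$ and $e[c,a]$, and we are done. Otherwise, consider the main worker of the three labels. There are two cases.

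1. Suppose $(a,b,c)=((i,s_1),(i^+,s_2),(i^-,s_3))$. Take
$$\lambda^3\,f_{i,s_1,s_2}\otimes f_{i^+,s_2,s_3}\otimes f_{i^-,s_3,s_1}.$$
The exponents of the three first summands add up to $-3$, so these summands give the desired tensor with coefficient $1$. The three second summands give a term with coefficient $\lambda^3$.

2. Suppose $(a,b,c)=((i,s_1),(i^-,s_2),(i^+,s_3))$. Take
$$f_{i,s_1,s_2-1}\otimes f_{i^-,s_2,s_3-1}\otimes f_{i^+,s_3,s_1-1}.$$
The three second summands give the desired tensor with coefficient $1$. The three first summands give a term with coefficient $\lambda^3$.

In either case at most six terms remain, each mixing first and second summands. View a factor $e[\cdot,\cdot]$ as an arc from the label of its row to the label of its column. A mixed term has one arc leaving each of the three labels, and the arcs do not all go the same way around the cycle. Hence two of them are $j\to j^+$ and $j^+\to j$ for some $j$. The third arc ends in $j$ or $j^+$, and this label lies on all three arcs. Its star worker holds all three factors, so we can subtract the term. This proves (1).

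There are $\binom k3+k\le W$ workers. Since $(k-1)(k-2)(k+1)^{3/2}\le k^{7/2}$, the volume is at most
$$\binom k3\big(3k(k+1)\big)^{3/2}+k\,(2k^3)^{3/2}\le\Big(\frac{\sqrt3}{2}+\sqrt{8/k}\Big)k^6<\theta k^6.\qquad\square$$

The *$r$-th power* of this scheme is defined over $\Gamma^r$. Its workers are the tuples $(w_1,\dots,w_r)$, and such a worker holds all Kronecker products of a form of $w_1$, a form of $w_2$, and so on. These products again have a single nonzero row. Multiplying $r$ instances of (1) shows that the power is a scheme. It has at most $W^r$ workers and volume at most $\theta^rk^{6r}$.

### 3.3 TriShare algorithm

Set
$$r=\lfloor\log_W n\rfloor,\qquad m=\lceil n/k^{2r}\rceil,\qquad T=n^{4/3}\theta^{2r/3},$$
and use the $r$-th power of the scheme. From $27.9<\ln W<28$ and $0.119<\ln(1/\theta)<0.12$ we get
$$|F_w|\le(12W)^r\le n^{1.1}\le T\qquad\text{and}\qquad T=O(n^{1.3305}).\tag{2}$$

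Since $k^{2r}\le n$, we have $n\le k^{2r}m\le 2n$. Pad $A$ with zeros so that its rows and columns are indexed by $\Gamma^r\times[m]$. It then consists of $m\times m$ blocks $A_{ab}$. For a form $f$ with owner $a$, put $f(A)=\sum_b f_{ab}A_{ab}$. Row $p$ of $f(A)$ depends only on row $(a,p)$ of $A$.

Let $x=(a,p)$, $y=(b,q)$ and $z=(c,s)$. Applying the trilinear map $f\otimes g\otimes h\mapsto f(A)_{pq}\,g(A)_{qs}\,h(A)_{sp}$ to (1) gives
$$A_{xy}A_{yz}A_{zx}=\sum_w\ [\lambda^0]\sum_{f,g,h\in F_w}\gamma^{abc}_{wfgh}\,f(A)_{pq}\,g(A)_{qs}\,h(A)_{sp},\tag{3}$$
where $[\lambda^0]$ denotes the constant coefficient.

We divide the job of each worker in the manner of TriPartition. For worker $w$, cut $[m]$ as evenly as possible into $c_w=\lceil m\sqrt{|F_w|/T}\,\rceil$ intervals. A *task* is a tuple $(w,I_1,I_2,I_3)$ of a worker and three of its intervals. The task *needs* the entries of $f(A)$ in $I_1\times I_2$, $I_2\times I_3$ and $I_3\times I_1$, for all $f\in F_w$. Tasks are dealt out evenly to the nodes by a fixed rule.

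> **Algorithm 1: TriShare at node $v=(a_0,p_0)$.**
>
> 1. For every worker $w$ and every $f\in F_w$ owned by $a_0$, compute row $p_0$ of $f(A)$.
> 2. Send each of these entries to the nodes whose tasks need it.
> 3. Set $\sigma_v:=0\in\mathbb Z^{V^3}$.
> 4. For each task $(w,I_1,I_2,I_3)$ of $v$, and all nodes $x=(a,p)$, $y=(b,q)$, $z=(c,s)$ with $(p,q,s)\in I_1\times I_2\times I_3$, add the summand of (3) that belongs to $w$ to $\sigma_v(x,y,z)$.
> 5. Return $\sigma_v$.

Entries that come from padding rows are known to be zero and are not sent.

#### Round complexity of TriShare

**Claim 3.3.** *There are at most $65n$ tasks, and each needs at most $12T$ entries.*

*Proof.* By (2), an interval of worker $w$ has at most $\lceil\sqrt{T/|F_w|}\,\rceil\le2\sqrt{T/|F_w|}$ elements. This gives the second statement. Since $\lceil\tau\rceil^3\le1+8\tau^3$ for $\tau>0$, the number of tasks is
$$\sum_wc_w^3\le W^r+\frac{8m^3\theta^rk^{6r}}{T^{3/2}}\le n+\frac{8(2n)^3}{n^2}=65n.\qquad\square$$

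**Claim 3.4.** *Every node sends $O(T)$ entries.*

*Proof.* Count an entry once for each of the three roles in which a task may need it, and count the padding rows too. Row $(a,p)$ then supplies $3mc_w$ entries for each worker $w$ and each form in $F_w$ owned by $a$.

In the scheme of Lemma 3.2, every element of $\Gamma$ owns $\binom{k-1}2(k+1)$ forms of main workers and $(2k-1)k$ forms of star workers. In the power, $c_w$ depends only on which components of $w$ are star workers. Hence all rows supply the same number of entries. There are at least $n$ rows, and together they supply at most $65n\cdot12T$ entries. $\square$

**Theorem 3.5.** *TriShare is a deterministic oblivious exchange that takes $O(n^{0.331})$ rounds. It leaves each node $v$ with a vector $\sigma_v\in\{-n,\dots,n\}^{V^3}$ such that*
$$\sum_{v\in V}\sigma_v(x,y,z)=A_{xy}A_{yz}A_{zx}\qquad\text{for all }x,y,z\in V.$$

*Proof.* For given $x,y,z$ and $w$, exactly one task adds the corresponding summand of (3). This proves the identity.

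In Lemma 3.2, each instance of (1) uses at most seven products, with coefficients that are signed powers of $\lambda$. Each form has at most two nonzero entries, and these are powers of $\lambda$. So (3) involves at most $(7\cdot8)^r\le n$ signed monomials, which bounds the entries of $\sigma_v$.

An entry of $f(A)$ is a Laurent polynomial with exponents in $[-2kr,2kr]$ and coefficients in $\{0,\dots,2^r\}$. It can be written in a fixed number $O(\log^2n)$ of bits. By Claims 3.3 and 3.4, the exchange has load $O(T\log^2n)$. It is oblivious by construction, so Lemma 2.2 and (2) bound its duration by $O(n^{0.3305}\log n)$ rounds. $\square$

### 3.4 Using the shares

**Corollary 3.6.** *Let each set of three vertices have an integer weight of absolute value $n^{O(1)}$, known to all nodes. A deterministic oblivious algorithm computes the total weight of the triangles of $G$, and in particular their number, in $O(n^{0.331})$ rounds.*

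*Proof.* Node $v$ broadcasts $\sum_{x<y<z}\mathrm{weight}(x,y,z)\,\sigma_v(x,y,z)$, and everyone adds up the results. $\square$

The weights need not be known during the exchange, and each further weight function costs one more round. For example, given any commonly known ranking of the triples, binary search finds the best triangle in $O(\log n)$ further rounds.

**Corollary 3.7.** *There is a randomized oblivious algorithm with $O(n^{0.331})$ rounds in which every node broadcasts a single bit, with the following guarantee. The XOR of the bits is always $0$ if $G$ is triangle-free, and otherwise it is $1$ with probability at least $1/8$.*

*Proof.* Each node multiplies the entries of its row by independent random bits. The nodes run TriShare, and $v$ broadcasts the parity of $\sum_{x<y<z}\sigma_v(x,y,z)$. The XOR is a multilinear cubic polynomial over $\mathbb F_2$ in the random bits, with one monomial for each triangle. A nonzero polynomial of this kind equals $1$ on at least an eighth of all inputs. $\square$

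## 4 A Lower Bound for Alarm Algorithms

We now show that Corollary 3.7 fails when XOR is replaced by OR. Most of the work concerns a single receiver.

### 4.1 The hard distribution

Let $X,Y,Z$ be disjoint sets of even size $N$. The *data of $X$* are drawn as follows.

1. Give each vertex of $X$ an independent uniform color from $\{0,1,2\}$. Let $\hat X_i$ be the class of color $i$.
2. Independently, choose $j$ uniformly from $\{0,\dots,N/2-1\}$, then a uniform $j$-subset $J_X\subseteq X$, and then a uniform *special vertex* $x\in X\setminus J_X$.

Put $X_1=\hat X_1\cup\{x\}$, $X_2=\hat X_2\cup\{x\}$ and $\xi=(J_X,X_1,X_2,x)$. The color of $x$ is uniform and independent of $\xi$. Draw the data of $Y$ and $Z$ independently in the same way, obtaining $\eta=(J_Y,Y_1,Y_2,y)$ and $\zeta=(J_Z,Z_1,Z_2,z)$. The sets $J_X,J_Y,J_Z$ serve only the analysis.

Finally, draw independent uniform matrices $A\in\{0,1\}^{X\times Y}$, $B\in\{0,1\}^{Y\times Z}$ and $C\in\{0,1\}^{Z\times X}$. The graph $G^*$ is the union of three bipartite *pieces*: $A$ restricted to $X_1\times Y_2$, $B$ restricted to $Y_1\times Z_2$, and $C$ restricted to $Z_1\times X_2$.

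As in the hard distribution for set disjointness [21], $X_1\cap X_2=\{x\}$, and likewise for $Y$ and $Z$. So the only possible triangle is $xyz$. It is present with probability $1/8$.

Suppose each vertex $u$ sends the receiver a string of $\ell_u$ bits that is a fixed function of its neighborhood. Let $L\ge\max\{N,\sum_u\ell_u\}$ and $\rho=L/N^2$. Whether the receiver raises an alarm is a fixed function of the strings. Let $\delta$ be the probability that it raises an alarm and $G^*$ is triangle-free.

**Lemma 4.1.** *The receiver raises an alarm with probability at most $768\,\delta+O(\rho^{3/2})$, where the implied constant is absolute.*

### 4.2 Proof overview

A justified alarm requires evidence for each of the three special edges. The receiver has such evidence for one edge with probability $O(\rho)$. We must show that these three events overlap no more than they do in TriPartition.

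First we reveal extra information, after which the parts of a piece seen by its two special vertices are nearly independent. This is a version of the pinning technique of [16, 20]. Evidence for $xy$ then has two possible sources. One is a failure of independence or a bias in the revealed information, and this does not involve $Z$. The other is the message of $x$ alone or of $y$ alone, and this involves only one of the sets $Z_1,Z_2$. A Fourier argument shows that seeing one of these sets is of little use for coordination.

We use two standard inequalities. If $U_1,U_2,U_3$ are independent and $f,g,h\ge0$, two applications of Cauchy–Schwarz give
$$\mathbb E\sqrt{f(U_1,U_2)\,g(U_2,U_3)\,h(U_3,U_1)}\le\sqrt{\mathbb Ef\;\mathbb Eg\;\mathbb Eh}.\tag{4}$$
This is a case of Finner's inequality [12]. The other concerns relative entropy.

**Claim 4.2.** *Suppose $D_{\mathrm{KL}}(P\|P')\le I$. If the probability of an event under one of $P,P'$ is at least twice its probability under the other, then both probabilities are at most $12I$.*

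*Proof.* Call the probabilities $p$ and $p'$. Relative entropy dominates squared Hellinger distance, so $(\sqrt p-\sqrt{p'})^2\le I$. Moreover, $(1-1/\sqrt2)^2>1/12$. $\square$

### 4.3 A single piece

We state everything for piece $A$. The same definitions and results apply to $B$ and $C$ by cyclic symmetry.

Call an entry of the piece *pinned* if its row is in $J_X$ or its column is in $J_Y$, and *free* otherwise. Let $M$ be the list of strings that the vertices of $X_1\cup Y_2$ would send if this piece were the whole graph. Let $\Omega_A$ consist of $J_X$, $J_Y$, $X_1$, $Y_2$, the pinned entries, and $M$. Note that it is determined by $A$ and these four sets, without reference to which vertices are special.

Let $P$ be the uniform distribution on the $X_1\times Y_2$ matrices consistent with $\Omega_A$. Given $\xi,\eta,\zeta,\Omega_A,\Omega_B,\Omega_C$, the three pieces are independent and piece $A$ has law $P$. Write $R=R_A$ for its row $x$, $K=K_A$ for its column $y$, and $b$ for their common entry. For $u\in X_1\setminus J_X$ define
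$$\begin{aligned}
I_A&=I_P(R;K\mid b)+1-H_P(b),\\
D&=\#\{\text{free entries}\}-H(P),\\
d(u)&=|Y_2\setminus J_Y|-H_P(\text{row }u).
\end{aligned}$$
Subadditivity of entropy gives $\sum_ud(u)\le D$.

Given the four sets and the pinned entries, the observed value of $M$ has probability $2^{-D}$, and $M$ has at most $2^L$ values. Hence $\Pr[D>L+s]\le2^{-s}$, and for every choice of the sets,
$$\mathbb ED\le L,\qquad\mathbb ED^2=O(L^2).\tag{5}$$

**Lemma 4.3.** $\mathbb EI_A\le144\rho$.

*Proof.* The colors of $x$ and $y$ are independent of $I_A$, so
$$\mathbb EI_A=9\,\mathbb E\big[1[x\in\hat X_1,\ y\in\hat Y_2]\,I_A\big].$$
Fix the colorings and consider the piece on $\hat X_1\times\hat Y_2$. For $J\subseteq X$ and $J'\subseteq Y$, let $\Phi(J,J')\in[0,L]$ be the entropy of its list $M$ conditioned on its entries with row in $J$ or column in $J'$. Put
$$\Delta=\Phi(J_X+x,J_Y)+\Phi(J_X,J_Y+y)-\Phi(J_X,J_Y)-\Phi(J_X+x,J_Y+y).$$
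If $x\notin\hat X_1$ or $y\notin\hat Y_2$, then $\Delta=0$.

Otherwise, fix $J_X,J_Y,x,y$ and condition all information quantities on the pinned entries. Then $I(R;K)=1$, and the chain rule gives
$$I(R;K\mid M)=I(R;K)+I(R;M\mid K)-I(R;M)=1+\Delta.$$
Also $I(R;K\mid M)=H(b\mid M)+I(R;K\mid b,M)$. So the average of $I_A$ over $A$ equals $\Delta+2\big(1-H(b\mid M)\big)$.

Now average over $J_X,J_Y,x,y$. Let $\bar\Phi(j,j')$ be the mean of $\Phi$ over sets of sizes $j$ and $j'$. Given $|J_X|=j$, the set $J_X+x$ is a uniform $(j+1)$-subset of $X$. The sum over the two sizes therefore telescopes:
$$\mathbb E\Delta=\frac4{N^2}\Big(\bar\Phi(\tfrac N2,0)+\bar\Phi(0,\tfrac N2)-\bar\Phi(0,0)-\bar\Phi(\tfrac N2,\tfrac N2)\Big)\le8\rho.$$
For fixed $J_X,J_Y$, the sum of $1-H(b\mid M)$ over all free positions $(x,y)$ is at most $\mathbb ED\le L$. Each position is special with probability at most $4/N^2$. Altogether $\mathbb EI_A\le9(8\rho+2\cdot4\rho)$. $\square$

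Let $Q$ be the product of the laws of $R$ and $K$ under $P$. Let $P'$ be the law under which $b$ is distributed as in $P$, and $R,K$ are drawn independently given $b$. Thus $P'(R,K)=Q(R,K)/P(b)$ whenever $R$ and $K$ agree on $b$, and
$$D_{\mathrm{KL}}(P\|P')=I_P(R;K\mid b)\le I_A,$$
where both are viewed as laws of $(R,K)$. Call the piece *singular* if its actual row and column satisfy $P(R,K)>8\,Q(R,K)$.

**Claim 4.4.** $P[\text{singular}]\le12I_A$.

*Proof.* We may assume $I_A\le1/12$. A bit that takes some value with probability below $1/4$ has entropy below $5/6$. So both values of $b$ have probability at least $1/4$, and $P'\le4Q$. Hence $P>2P'$ on singular pairs, and Claim 4.2 applies. $\square$

Let $S=K_C$ and $S'=R_B$ be the neighborhoods of $x$ and $y$ in $Z$. For fixed $S$ and $S'$, the actual message $\alpha$ of $x$ is a function of $R$, and the actual message $\beta$ of $y$ is a function of $K$. Call the piece *exposed* if the observed messages satisfy
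$$P(b=0,\alpha,\beta)\le\tfrac1{32}P(\alpha)P(\beta).$$
This definition also makes sense when $(R,K)$ is drawn from $Q$. Let $\phi(S)$ be the $P$-probability of a message $\alpha$ with $P(b=0\mid\alpha)<1/4$. Define $\psi(S')$ in the same way for $\beta$.

**Claim 4.5.** *For fixed $S$ and $S'$, we have $Q[\text{exposed}]\le192I_A+\phi(S)+\psi(S')$.*

*Proof.* Let $\mathcal H$ be the set of exposing pairs $(\alpha,\beta)$ for which $P(b=0\mid\alpha)\ge1/4$ and $P(b=0\mid\beta)\ge1/4$. It suffices to show $Q(\mathcal H)\le192I_A$.

Consider the event that $b=0$ and $(\alpha,\beta)\in\mathcal H$. Under $P$ it has probability at most $Q(\mathcal H)/32$. Under $P'$ it has probability at least
$$\sum_{(\alpha,\beta)\in\mathcal H}P(b=0,\alpha)\,P(b=0,\beta)\ge Q(\mathcal H)/16.$$
Claim 4.2 yields $Q(\mathcal H)/16\le12I_A$. $\square$

**Claim 4.6.** *Fix $\Omega_A$, $x$ and $S$. The sum of $\phi(S)$ over all choices of $y\in Y_2\setminus J_Y$ is at most $6(\ell_x+d(x))$.*

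*Proof.* Neither $P$ nor the function $R\mapsto\alpha$ depends on the choice of $y$. For each $y$ we have $1-H_P(R_y\mid\alpha)\ge\phi(S)/6$. The left-hand sides add up to at most
$$|Y_2\setminus J_Y|-H_P(R\mid\alpha)\le d(x)+\ell_x.\qquad\square$$

### 4.4 Separating the three pieces

**Claim 4.7.** *The probability that an alarm is raised while piece $A$ is neither singular nor exposed is at most $256\,\delta$.*

*Proof.* Fix $\xi,\eta,\zeta,B,C,\Omega_A$. This determines every message except $\alpha$ and $\beta$. Let $\mathcal W$ be the set of pairs $(\alpha,\beta)$ that cause an alarm and are not exposing. The conditional probability in question is at most
$$8\,Q(\mathcal W)\le256\sum_{(\alpha,\beta)\in\mathcal W}P(b=0,\alpha,\beta).$$
If $b=0$, then $G^*$ is triangle-free. Averaging gives the claim. $\square$

It remains to show that, with probability only $O(\rho^{3/2})$, every piece is singular or exposed. Fix $\Sigma\subseteq\{A,B,C\}$. Let $p_\Sigma$ be the probability that exactly the pieces in $\Sigma$ are singular and all the others are exposed.

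Consider a modified experiment. After drawing all data and matrices, replace the pair $(R_e,K_e)$ of each piece $e\notin\Sigma$ by a fresh sample from its law $Q$. Since $P\le8Q$ on nonsingular pairs, $p_\Sigma$ is at most $8^3$ times the probability, in the modified experiment, that the pieces in $\Sigma$ are singular and the others are exposed.

Condition on everything except the fresh samples. The three pairs
$$(R_A,K_C),\qquad(R_B,K_A),\qquad(R_C,K_B)$$
are the neighborhoods of $x$, $y$ and $z$. They are now independent, and the exposure of each piece depends on only two of them. Thus (4) gives
$$p_\Sigma\le8^3\;\mathbb E\sqrt{q_Aq_Bq_C}.$$
Here $q_e$ is the indicator that $e$ is singular if $e\in\Sigma$, and the conditional probability that $e$ is exposed if $e\notin\Sigma$.

If $A\notin\Sigma$, Claim 4.5 gives $q_A\le192I_A+\phi_A+\psi_A$, where $\phi_A$ and $\psi_A$ are the conditional means of $\phi(K_C)$ and $\psi(R_B)$. Whether or not $K_C$ is resampled, its conditional law is determined by $C,\xi,J_Z,Z_1$. Similarly, that of $R_B$ is determined by $B,\eta,J_Z,Z_2$. Apart from the matrices, therefore,
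$$\begin{aligned}
&\phi_A\text{ depends only on }\ \xi,\ (J_Y,Y_2,y),\ (J_Z,Z_1);\\
&\psi_A\text{ depends only on }\ (J_X,X_1,x),\ \eta,\ (J_Z,Z_2).
\end{aligned}\tag{6}$$

By subadditivity of the square root, $\sum_\Sigma p_\Sigma$ is at most a constant times a sum of constantly many terms
$$\mathbb E\sqrt{f_Af_Bf_C}.\tag{7}$$
In each term, $f_A$ is of one of two kinds, and the same holds cyclically for $f_B$ and $f_C$.

- A *local* factor is $I_A$ or the indicator that $A$ is singular. It depends only on $(\xi,\eta,A)$. By Lemma 4.3 and Claim 4.4, its mean is $O(\rho)$.
- A *direct* factor is $\phi_A$ or $\psi_A$.

### 4.5 Direct factors

Write $\|f\|=(\mathbb Ef^2)^{1/2}$. For $j\in\{1,2\}$, let $\Pi^X_jf$ be the conditional expectation of $1[x\in\hat X_j]\,f$ given $J_X$, $\hat X_j$, the matrices, and the data of $Y$ and $Z$. Define $\Pi^Y_j$ and $\Pi^Z_j$ likewise. These operators are monotone, and those belonging to different parts commute.

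**Lemma 4.8.** *Let $f$ take values in $[0,1]$ and depend on the data of $X$ only through $(J_X,X_i,x)$. Then for $j\in\{1,2\}$,*
$$\|\Pi^X_jf\|\le2\,\|\Pi^X_if\|+2/N.$$

*Proof.* Assume $j\ne i$. By the triangle inequality for $\|\cdot\|$, it suffices to prove the bound with $J_X$, the matrices and the data of $Y$ and $Z$ fixed.

Let $U=X\setminus J_X$. For $u\in U$, let $g_u$ be the value of $f$ when $x=u$, viewed as a function of $\hat X_i$. Let $h_u=\mathbb E[g_u\mid\hat X_j]$. Neither depends on the color of $u$. We have
$$\Lambda_i:=|U|\,\Pi_i^Xf=\sum_{u\in U}1[u\in\hat X_i]\,g_u,\qquad\Lambda_j:=|U|\,\Pi_j^Xf=\sum_{u\in U}1[u\in\hat X_j]\,h_u.$$
Let $\chi_u$ take the value $\sqrt2$ on sets containing $u$ and $-1/\sqrt2$ on all other sets. A vertex outside $\hat X_j$ has color $i$ with probability $1/2$, so
$$\Lambda_j-\mathbb E[\Lambda_i\mid\hat X_j]=\frac1{\sqrt2}\sum_{u\in U}\chi_u(\hat X_j)\,h_u.\tag{8}$$

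The products $\chi_F=\prod_{u\in F}\chi_u$, for $F\subseteq X$, form an orthonormal basis for functions of one color class. A direct calculation for one vertex, together with independence, gives
$$\mathbb E[\chi_F(\hat X_i)\mid\hat X_j]=(-\tfrac12)^{|F|}\chi_F(\hat X_j).$$
Expand $g_u=\sum_{F\not\ni u}\hat g_u(F)\chi_F$. By Parseval's identity, Cauchy–Schwarz, and $|F|\,4^{1-|F|}\le1$,
$$\Big\|\sum_{u\in U}\chi_uh_u\Big\|^2=\sum_F4^{1-|F|}\Big(\sum_{u\in F\cap U}\hat g_u(F-u)\Big)^2\le\sum_{u\in U}\|g_u\|^2\le\sum_{u\in U}\mathbb Eg_u=3\,\mathbb E\Lambda_i.$$
With (8), this yields $\|\Lambda_j\|\le\|\Lambda_i\|+\sqrt{\tfrac32\|\Lambda_i\|}\le2\|\Lambda_i\|+1$. Divide by $|U|\ge N/2$. $\square$

**Lemma 4.9.** *Let $f_A$ be direct, and fix any values of $\zeta$, $B$ and $C$. Then $\|\Pi^X_j\Pi^Y_{j'}f_A\|=O(\rho)$ for all $j,j'\in\{1,2\}$. In particular, $\mathbb E[f_A\mid\zeta,B,C]=O(\rho)$.*

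*Proof.* We treat $\phi_A$. The case of $\psi_A$ follows by exchanging rows and columns. By (6), Lemma 4.8 for the part $Y$ applies to $\Pi^X_j\phi_A$ and gives
$$\|\Pi^Y_{j'}\Pi^X_j\phi_A\|\le2\,\|\Pi^X_j\Pi^Y_2\phi_A\|+2/N.$$
Claim 4.6 holds for every $S$, and the law of $S$ does not depend on $y$. Hence
$$\Pi^Y_2\phi_A\le g:=\min\{1,\ 12(\ell_x+d(x))/N\},$$
where $d$ refers to the piece on $X_1\times\hat Y_2$. The function $g$ depends on the data of $X$ only through $(J_X,X_1,x)$. A second application of Lemma 4.8 gives
$$\|\Pi^X_jg\|\le2\,\|\Pi^X_1g\|+2/N.$$
Finally, $\Pi^X_1g\le24(L+D)/N^2$, where $D$ refers to the piece on $\hat X_1\times\hat Y_2$. By (5), this has norm $O(\rho)$. Since $1/N\le\rho$, the first statement follows.

For the second, $f_A$ is independent of the colors of $x$ and $y$. Its mean is therefore nine times that of $\Pi^X_j\Pi^Y_{j'}f_A$. $\square$

### 4.6 Deriving the bound on the round complexity

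*Proof of Lemma 4.1.* By Claim 4.7, applied to each of the three pieces, it suffices to show that every term (7) is $O(\rho^{3/2})$. Two of its three factors are of the same kind. By cyclic symmetry, let these be $f_B$ and $f_C$.

*Case 1: $f_B$ and $f_C$ are local.* Condition on $\zeta,B,C$, and write $\mathbb E'$ for the conditional expectation. Now $f_B$ depends only on $\eta$ and $f_C$ only on $\xi$, so they are independent. Also $\mathbb E'f_A=O(\rho)$, by independence if $f_A$ is local and by Lemma 4.9 if it is direct. By Cauchy–Schwarz,
$$\mathbb E'\sqrt{f_Af_Bf_C}\le O(\sqrt\rho)\,\sqrt{\mathbb E'f_B\;\mathbb E'f_C}.$$
Averaging and applying Cauchy–Schwarz once more gives $O(\rho^{3/2})$.

*Case 2: $f_B$ and $f_C$ are direct.* There is an index $c$ such that $f_A$ depends on $\zeta$ only through $(J_Z,Z_c)$. This follows from (6) if $f_A$ is direct, and is trivial if it is local. Likewise, choose $a$ and $a'$ such that $f_B$ depends on $\xi$ only through $(J_X,X_a)$, and $f_C$ depends on $\eta$ only through $(J_Y,Y_{a'})$.

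The colors of the special vertices are independent of the three factors. So (7) equals
$$27\;\mathbb E\Big[1[x\in\hat X_a,\ y\in\hat Y_{a'},\ z\in\hat Z_c]\sqrt{f_Af_Bf_C}\Big].$$
On the indicated event, $Z_c=\hat Z_c$. We may thus replace $f_A$ by the function $\tilde f_A$ obtained by substituting $\hat Z_c$ for $Z_c$. If $\hat Z_c\subseteq J_Z$, the event is impossible and we set $\tilde f_A=0$. Define $\tilde f_B$ and $\tilde f_C$ likewise.

Condition on the matrices, on $J_X,J_Y,J_Z$, and on $\hat X_a,\hat Y_{a'},\hat Z_c$. The remaining data of the three parts are independent, and each $\tilde f_e$ depends on only two of them. By (4), the term (7) is at most $27\,\mathbb E\sqrt{\rho_A\rho_B\rho_C}$, where
$$\rho_A=\Pi^X_a\Pi^Y_{a'}\tilde f_A,\qquad\rho_B=\Pi^Y_{a'}\Pi^Z_c\tilde f_B,\qquad\rho_C=\Pi^Z_c\Pi^X_a\tilde f_C.$$
Lemma 4.9 holds for every value of the substituted set, so $\|\rho_B\|$ and $\|\rho_C\|$ are $O(\rho)$. Moreover, $\mathbb E\rho_A=O(\rho)$ for either kind of $f_A$. Therefore
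$$\mathbb E\sqrt{\rho_A\rho_B\rho_C}\le\sqrt{\mathbb E\rho_A\cdot\|\rho_B\|\cdot\|\rho_C\|}=O(\rho^{3/2}).\qquad\square$$

**Theorem 4.10.** *Let $1\le t\le\sqrt n$. Consider an alarm algorithm of load $L_0$, possibly with shared coins, such that:*

1. *On every graph with at least $t$ triangles, some node raises an alarm with probability at least $1/8$.*
2. *On every triangle-free graph, the expected number of nodes that raise an alarm is at most $10^{-5}$.*

*Then $L_0+n=\Omega(n^{4/3}/t^{2/3})$. Consequently, the algorithm takes $\Omega(n^{1/3}/(t^{2/3}\log n))$ rounds.*

Condition 2 holds whenever false alarms have probability at most $10^{-5}/n$.

*Proof.* Let $\kappa=\lceil t^{1/3}\rceil$ and $N=2\lfloor n/(6\kappa)\rfloor$. Draw $G^*$ and apply the usual blow-up (see, e.g., [9]): replace each vertex by a fixed set of $\kappa$ twin nodes, and leave the remaining nodes isolated. With probability $1/8$ the resulting graph has $\kappa^3\ge t$ triangles, and otherwise it has none. Hence an alarm is raised with probability at least $1/64$.

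Fix the coins and a node $v$. What the twins of a vertex $u$ send to $v$ is a function of the neighborhood of $u$ in $G^*$. If $v$ is itself a twin of $u$, regard its own input as $n$ further bits sent by $u$. Lemma 4.1 then applies to $v$ with $L=L_0+n$. Summing over $v$ and averaging over the coins gives
$$\frac1{64}\le768\cdot10^{-5}+n\cdot O\bigg(\Big(\frac{L_0+n}{N^2}\Big)^{3/2}\bigg).$$
Since $768\cdot10^{-5}<1/128$, we conclude that $L_0+n=\Omega(N^2/n^{2/3})=\Omega(n^{4/3}/t^{2/3})$. Including its broadcast, the algorithm takes $\Omega(1+L_0/(n\log n))$ rounds, which gives the last statement. $\square$

### 4.7 Tightness of the analysis

For $t=1$, TriPartition is a deterministic alarm algorithm of load $O(n^{4/3})$ [10]. Among alarm algorithms that meet the conditions of Theorem 4.10, triangle detection therefore has round complexity $\Theta(n^{1/3}/\log n)$.

For a given $t\le\sqrt n$, let every node inspect the subgraph induced by $s=\Theta(n^{2/3}/t^{1/3})$ random vertices. This is one iteration of TriSample, and it finds a triangle with probability at least $1/2$ [10, Section 5.2]. If the samples are drawn from shared coins, the edges can be sent as bit vectors in an oblivious exchange. Its load is $O(s^2)$, provided we give up in the unlikely event that some vertex lies in more than $2s$ samples. So the bound on the load in Theorem 4.10 is tight throughout its range.

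**Remark 4.11.** Theorem 4.10 does not cover general algorithms with a constant probability of false alarms. Nor have we determined the best exponent for oblivious algorithms with an arbitrary final broadcast. Corollary 3.6 shows only that it is below $1/3$.
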